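\documentclass[envcountsame]{llncs}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{xspace}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ptdl}{\textsl{TLD-Lite}\xspace}
\newcommand{\DL}{\textsl{DL-Lite}\xspace}
\newcommand{\dd}{{\blacklozenge}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\TO}{\mathcal{O}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Mach}{\mathcal{M}}
\newcommand{\Sup}{\mathsf{S}}
\newcommand{\kk}{\boldsymbol{k}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\Geom}{\mathsf{Geom}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\pt}{\mathrm{pt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PSpace}{\textsc{PSpace}\xspace}
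\newcommand{\ExpSpace}{\textsc{ExpSpace}\xspace}
\newcommand{\NExpTime}{\textsc{NExpTime}\xspace}
\newcommand{\coNExpTime}{\textsc{coNExpTime}\xspace}

\begin{document}

\title{Two Diamonds, but Not Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{The Complexity of Temporal DL-Lite with\\
Geometric Distributions over Data}
\institute{}
\maketitle

\begin{abstract}
In the temporal description logic \ptdl, a distribution eventuality
prescribes the probability distribution of the first time at which an ABox
assertion holds. Kovtunova and Pe\~naloza gave an \ExpSpace satisfiability
test for two eventualities with a common geometric distribution of parameter
$p\geq\frac12$. We extend this bound to two geometric distributions with
arbitrary, possibly different, rational parameters in $(0,1)$. We then show
that, for every fixed rational common parameter $p\in(0,1)$, satisfiability
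is \coNExpTime-complete with one eventuality, \ExpSpace-complete with two,
and undecidable with three or more.
\end{abstract}

\section{Introduction}

Description logics (DLs) have been extended both with
time~\cite{LWZ08,AKRZ14} and with probabilities over possible
worlds~\cite{GJLS17}. Fewer formalisms offer the two together; one approach,
which adds both kinds of operators to the language, is studied
in~\cite{Koop19}. Yet knowledge about the future often has both aspects.

For example, the operator of a plant may have statistics on the time until a
pump first fails, and separate statistics on the time until an alarm first
goes off. An ontology describes how failures and alarms can follow each
other. The two events need not be independent, and their joint distribution
is unknown. It is then natural to ask whether the statistics are compatible
with the ontology at all.

Kovtunova and Pe\~naloza introduced the \emph{distribution eventuality} to
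express such knowledge. For its propositional version they obtained a
\coNExpTime upper bound in the case of one occurrence~\cite{KP-KR}.
In~\cite{KP-DL} they defined \ptdl, a temporal \DL with distribution
eventualities in the ABox. The main theorem of~\cite{KP-DL} places
satisfiability in \ExpSpace when all distributions are geometric with the
same parameter $p\geq\frac12$. Its proof uses the fact that each time point
then carries at least as much probability as all later ones together. The
proof is written for two eventualities, and the case of more is said to be
analogous. Whether the bound can be lowered to \coNExpTime is left open. We
know of no later improvement.

This paper first removes both restrictions on the parameters. With at most
two geometric eventualities, satisfiability is in \ExpSpace for all rational
$p_1,p_2\in(0,1)$, given in binary as part of the input
(Theorem~\ref{th:upper}). We then determine the complexity for every number
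of eventualities. The following holds for \emph{each} fixed rational
$p\in(0,1)$, used as the parameter of all distributions.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
eventualities & satisfiability & \\
\midrule
one & \coNExpTime-complete & Theorem~\ref{th:one}\\
two & \ExpSpace-complete & Theorem~\ref{th:two}\\
three or more & undecidable, $\Pi^0_1$-complete & Theorem~\ref{th:three}\\
\bottomrule
\end{tabular}
\end{center}
The lower bounds need no roles, a single individual, and no temporal operator
other than `next' in the ontology. The second line answers the open question
negatively, unless \coNExpTime equals \ExpSpace. The third line shows that the
theorem of~\cite{KP-DL} does \emph{not} extend beyond two eventualities, even
for $p\geq\frac12$.

Our proofs draw on several known ideas. We start from the matrices
of~\cite{KP-DL}, but work with the dual problem given by the theorems of
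Strassen and Kellerer~\cite{Str65,Kel84}. For two eventualities this is a path
problem with two discount factors. We treat it with the argument of Feinberg
and Shwartz~\cite{FS94} that optimal strategies are eventually stationary;
see also~\cite{CFW13}. The lower bounds for one and two eventualities use the
encoding by prime moduli of Stockmeyer and Meyer~\cite{SM73}, in the second
case together with a variant of the bottleneck machines of Cai and
Furst~\cite{CF91}. The undecidability proof contains an infinite, periodic
analogue of the result of De Loera and Onn~\cite{DO06} that three-way
transportation problems encode all finite linear programs; in our setting the
marginals are fixed in advance. Periodic systems of linear inequalities also
arise from linear constraint loops. Their termination from all initial states
was recently shown to be decidable over the reals~\cite{KOW26} and
undecidable over the integers~\cite{ZZG26}. Neither result covers our
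problem, which has real unknowns and a discounted objective.

\section{Preliminaries}

We recall the definitions of~\cite{KP-DL} and fix our notation.

\subsection{Probability Theory}

Let $\nats=\{0,1,\dots\}$. For a distribution $\delta$ on $\nats$ and
$X\subseteq\nats$, we write $\delta(X)=\sum_{t\in X}\delta(t)$. The
\emph{geometric distribution} $\Geom(p)$, for $0<p<1$, gives probability
$p(1-p)^t$ to $t\in\nats$. A \emph{coupling} of distributions
$\delta_1,\dots,\delta_d$ \emph{on} a set $\Sup\subseteq\nats^d$ is a
distribution $M$ on $\nats^d$ that vanishes outside $\Sup$ and satisfies
$\sum_{\kk:\,k_r=t}M(\kk)=\delta_r(t)$ for all $r$ and $t$.

\subsection{Temporal DLs}

A \emph{role} $R$ is a role name or the inverse of one. Each role name,
together with its inverse, is either \emph{flexible} or \emph{rigid}.
\emph{Concepts} are built from concept names $A$ by
\[
C::=\bot\mid A\mid\exists R\mid\neg C\mid C\sqcap C\mid\nxt C\mid
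\Diamond C\mid\Box C\mid C\U C .
\]
An \emph{ontology} $\TO$ is a finite set of concept inclusions
$C\sqsubseteq C'$ and role inclusions $R\sqsubseteq R'$.

A \emph{temporal interpretation} $\I$ is a sequence $\I(0),\I(1),\dots$ of DL
interpretations that share their domain and agree on individual names and
rigid roles. The temporal operators are evaluated for each domain element as
in LTL over $\nats$, where $\Diamond$, $\Box$ and $\U$ include the present
moment. Inclusions are required to hold at every time point.

\subsection{Distributions in the Data}

Let $\theta(\av)$ stand for an atom $A(a)$ or $R(a,a')$, and $\nxt^n$ for $n$
copies of $\nxt$. An \emph{ABox} $\A$ is a finite set of assertions
$\nxt^n\theta(\av)$ and $\nxt^n\neg\theta(\av)$, which fix the truth value of
an atom at time $n$, and of \emph{distribution eventualities}
\[
\nxt^{n_r}\dd_{p_r}\theta_r(\av_r),\qquad r=1,\dots,d .
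\]
Throughout, `eventuality' refers to these assertions, and $d$ is their number.
The use of $\Diamond$ in the ontology is not limited. All distributions are
geometric, and the parameters $p_r\in(0,1)$ are fractions written in binary.
A \emph{knowledge base} (KB) is a pair $\K=(\TO,\A)$. We write $\K_0$ for $\K$
without its eventualities.

For a temporal interpretation $\I$, let $\tau_r(\I)$ be the least $t\geq n_r$
such that $\theta_r(\av_r)$ holds in $\I(t)$, or $\infty$ if there is none.
Put $\lambda_r=1-p_r$ and
\[
\delta_r(t)=p_r\lambda_r^{\,t-n_r}\ \text{ for }t\geq n_r,\qquad
\delta_r(t)=0\ \text{ for }t<n_r .
\]
A \emph{model} of $\K$ is a probability space whose elements are temporal
interpretations satisfying $\K_0$, and in which the event $\tau_r=t$ has
probability $\delta_r(t)$ for all $r$ and $t$. The KB is \emph{satisfiable}
if it has a model.

Adding an eventuality for a fresh concept name does not affect
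satisfiability, since that name can be interpreted independently of all
others. Thus $d$ can always be increased, and we assume $d\geq1$.

\section{Deciding Satisfiability}

\subsection{Matrices and Potentials}

The \emph{support} of $\K$ is the set of tuples of first occurrences that
$\K_0$ permits:
\[
\Sup_\K=\{(\tau_1(\I),\dots,\tau_d(\I))\mid\I\models\K_0\}\cap\nats^d .
\]
The matrix characterisation of~\cite{KP-DL} takes the following form.

\begin{lemma}[\cite{KP-DL}]\label{lem:matrix}
$\K$ is satisfiable iff $\delta_1,\dots,\delta_d$ have a coupling on
$\Sup_\K$.
\end{lemma}
\begin{proof}
In a model, every $\tau_r$ is almost surely finite, and the joint distribution
of the $\tau_r$ is a coupling on $\Sup_\K$. Conversely, given a coupling $M$,
choose one witnessing interpretation for each $\kk\in\Sup_\K$ and give it
probability $M(\kk)$.
\qed
\end{proof}

A \emph{potential} is a tuple $f=(f_1,\dots,f_d)$ of bounded functions
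$\nats\to\reals$. It is \emph{admissible} for $\Sup\subseteq\nats^d$ if
$\sum_r f_r(k_r)\geq0$ for all $\kk\in\Sup$. Its \emph{cost} is
\[
\cost(f)=\sum_{r=1}^d\sum_{t\in\nats}\delta_r(t)f_r(t).
\]
The next lemma is an instance of the duality for marginal
problems~\cite{Str65,Kel84}. We include the short proof for countable spaces.

\begin{lemma}\label{lem:dual}
$\K$ is satisfiable iff every potential that is admissible for $\Sup_\K$ has
non-negative cost.
\end{lemma}
\begin{proof}
If $M$ is a coupling on $\Sup_\K$ and $f$ is admissible, then
$\cost(f)=\sum_{\kk}M(\kk)\sum_r f_r(k_r)\geq0$.

Suppose there is no coupling. If $\Sup_\K=\emptyset$, take all $f_r=-1$.
Otherwise, let $\mathcal{C}\subseteq\ell^1(\nats)^d$ be the convex set of the
tuples of marginals of distributions on $\Sup_\K$. This set is closed.
Indeed, if the marginals of $M_1,M_2,\dots$ converge in $\ell^1$, their tails
are uniformly small. So the mass of $M_i$ outside $[0,T]^d$ tends to $0$ as
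$T\to\infty$, uniformly in $i$. A pointwise convergent subsequence of the
$M_i$ therefore converges in $\ell^1$, and its limit is a distribution on
$\Sup_\K$ with the limit marginals.

Since $(\delta_1,\dots,\delta_d)\notin\mathcal{C}$, the Hahn--Banach theorem
separates this point strictly from $\mathcal{C}$. Considering the point
masses on $\Sup_\K$, we obtain a potential $f$ and a real $\gamma$ with
$\cost(f)<\gamma\leq\sum_r f_r(k_r)$ for all $\kk\in\Sup_\K$. Subtracting
$\gamma$ from $f_1$ gives an admissible potential of negative cost.
\qed
\end{proof}

The ontology enters our upper bounds only through the following lemma, which
is proved in Appendix~\ref{app:automaton}. The \emph{code} of
$\kk\in\nats^d$ is the word $Y_0\cdots Y_m$ with $m=\max_r k_r$ and
$Y_t=\{r\mid k_r=t\}$.

\begin{lemma}\label{lem:nfa}
From $\K$ one can construct in exponential time a nondeterministic finite
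automaton (NFA) that accepts exactly the codes of the tuples in $\Sup_\K$. It
has a single final state, which is not initial and is entered only on
non-empty letters.
\end{lemma}

\subsection{Two Bernoulli Processes}

For the rest of this section, let $d=2$ and $n=\max(n_1,n_2)$. A \emph{free
rectangle} is a pair $(X_1,X_2)$ of sets of integers
$X_r\subseteq[n_r,\infty)$ such that $(X_1\times X_2)\cap\Sup_\K=\emptyset$.
Its \emph{weight} is $\delta_1(X_1)+\delta_2(X_2)$. In two dimensions, duality
reduces to the familiar Hall-type condition~\cite{Str65}.

\begin{lemma}\label{lem:rect}
A KB with two eventualities is unsatisfiable iff it has a free rectangle of
weight greater than $1$.
\end{lemma}
\begin{proof}
For a free rectangle, the events $k_1\in X_1$ and $k_2\in X_2$ are disjoint
on $\Sup_\K$. So its weight is at most $1$ if a coupling exists.

Conversely, suppose that all weights are at most $1$, and let $f$ be
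admissible. For each real $y$, the sets $\{t\geq n_1\mid f_1(t)<y\}$ and
$\{t\geq n_2\mid -f_2(t)\geq y\}$ form a free rectangle. Hence
$\delta_2(\{-f_2\geq y\})\leq\delta_1(\{f_1\geq y\})$ for all $y$. The
expectation of $-f_2$ under $\delta_2$ is thus at most that of $f_1$ under
$\delta_1$. That is, $\cost(f)\geq0$, and Lemma~\ref{lem:dual} applies.
\qed
\end{proof}

\begin{example}
Take the ontology $\{T\equiv\neg H\}$ and the ABox
$\{\dd_{p_1}H(a),\nxt\dd_{p_2}T(a)\}$. It is observed in~\cite{KP-DL} that
this KB is satisfiable for $p_1=p_2=\frac12$, but not for
$p_1=p_2=\frac15$. Its support is
\[
\bigl((\nats\setminus\{1\})\times\{1\}\bigr)\cup
\bigl(\{0,1\}\times[2,\infty)\bigr).
\]
The maximal free rectangles with non-empty sides are $(\{1\},\{1\})$ and
$([2,\infty),[2,\infty))$. So the KB is satisfiable iff
$(1-p_1)^2\leq p_2\leq1-p_1(1-p_1)$. For a common parameter $p$, this means
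$p\geq(3-\sqrt5)/2$.
\end{example}

We represent free rectangles as paths in a finite graph $G_\K$. Its vertices
are the pairs $(Z,i)$, where $Z$ is a set of non-final states of the NFA from
Lemma~\ref{lem:nfa} and $0\leq i\leq n$. The \emph{root} consists of the set
of initial states and $0$. For $Y\subseteq\{1,2\}$, let $Z'$ be the set of
states that can be reached from $Z$ by reading one letter $Y'\subseteq Y$.
There is an edge with label $Y$ from $(Z,i)$ to $(Z',\min(i+1,n))$ if $Z'$
does not contain the final state and $n_r\leq i$ for all $r\in Y$. Every
vertex has an outgoing edge with label $\emptyset$. The number $V$ of vertices
is at most doubly exponential in $|\K|$.

By construction, $Y_0Y_1\cdots$ labels an infinite path from the root iff the
sets $X_r=\{t\mid r\in Y_t\}$ form a free rectangle. Accordingly, the
\emph{weight} of a finite or infinite path from the root is
$\sum_t\sum_{r\in Y_t}\delta_r(t)$.

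\subsection{Periodicity of Heaviest Paths}

It remains to bound the length of the paths that have to be inspected. An
infinite path is a \emph{lasso of size $i+j$} if, after $i$ edges, it repeats a
cycle of $j\geq1$ edges forever. Let $q\geq2$ be the least common denominator
of $p_1$ and $p_2$. We use two standard facts.
\begin{description}
\item[(F1)] Consider a finite graph with rewards on the edges, in which every
vertex has a successor, and a discount factor in $(0,1)$. From each vertex,
the discounted sum of rewards is maximised by a lasso whose size is at most
the number of vertices~\cite{Put94}.
\item[(F2)] If a sequence $\alpha\in\{0,1\}^{\nats}$ has period $j$ from
position $i$ on, then $\sum_t\alpha_t\lambda_r^t$ is a fraction with
denominator $q^i(q^j-(q\lambda_r)^j)\leq q^{i+j}$. This follows by summing the
geometric series.
\end{description}
Note also that $(1-1/q)^{q^2}\leq e^{-q}<1/q$. Define
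\[
T=q^2(2V+n+2),\qquad L=T+V,\qquad D=n+q^2(2L+3).
\]
The next proof is a quantitative version of the argument of~\cite{FS94}.

\begin{lemma}\label{lem:lasso}
Among the infinite paths from the root of $G_\K$, the maximal weight is
attained by a lasso of size at most $L$.
\end{lemma}
\begin{proof}
Put $c_r=p_r\lambda_r^{-n_r}\geq1/q$. A path from the root has weight
$\sum_t\sum_{r\in Y_t}c_r\lambda_r^t$. If $\lambda_1=\lambda_2$, the claim
follows from~(F1). So assume, by symmetry, that $\lambda_1>\lambda_2$. Then
$\lambda_2\leq\lambda_1-1/q$, and hence $\lambda_2/\lambda_1\leq1-1/q$.

For an edge $e$, let $\alpha(e)=1$ if its label contains $1$, and
$\alpha(e)=0$ otherwise. Let $U(v)$ be the maximum of
$\sum_t\lambda_1^t\alpha(e_t)$ over the paths $e_0e_1\cdots$ from $v$. The
\emph{loss} of an edge $e$ from $v$ to $v'$ is
\[
\mathrm{loss}(e)=U(v)-\alpha(e)-\lambda_1U(v')\geq0 .
\]
Every vertex has an outgoing edge of loss $0$. By telescoping, each infinite
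path from $v$ satisfies
\begin{equation}\label{eq:loss}
\sum_t\lambda_1^t\alpha(e_t)=U(v)-\sum_t\lambda_1^t\,\mathrm{loss}(e_t).
\end{equation}
By~(F1) and~(F2), each $U(v)$ has a denominator of at most $q^V$. A positive
loss is therefore at least $q^{-2V-1}$.

A heaviest path from the root exists by compactness. Suppose that it takes an
edge of positive loss at a time $t\geq T$. Replace its part from time $t$ on
by a path without loss. By~\eqref{eq:loss}, $\delta_1(X_1)$ grows by at least
$\lambda_1^tq^{-2V-2}$, whereas $\delta_2(X_2)$ drops by at most
$\lambda_2^{t-n_2}\leq q^n\lambda_2^t$. Since
\[
(\lambda_2/\lambda_1)^t\leq(1-1/q)^T<q^{-(2V+n+2)},
\]
the weight grows, which is a contradiction.

From time $T$ on, the heaviest path thus stays in the subgraph of edges of
loss $0$. By~\eqref{eq:loss}, all continuations of its first $T$ edges in this
subgraph give the same $\delta_1(X_1)$. By~(F1), a lasso of size at most $V$
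maximises $\delta_2(X_2)$ among them.
\qed
\end{proof}

\begin{lemma}\label{lem:finite}
A KB $\K$ with two eventualities is unsatisfiable iff some path of length $D$
from the root of $G_\K$ has weight greater than $1$.
\end{lemma}
\begin{proof}
Such a path can be continued with labels $\emptyset$, so $\K$ is unsatisfiable
by Lemma~\ref{lem:rect}. Conversely, if $\K$ is unsatisfiable, then the lasso
of Lemma~\ref{lem:lasso} has weight greater than $1$. Apply~(F2) to the
characteristic sequence of $X_r$, read from position $n_r$. It shows that
$\delta_r(X_r)$ has a denominator of at most $q^{L+1}$. Hence the weight is at
least $1+q^{-2L-2}$. Cutting the lasso after $D$ edges removes a weight of at
most
\[
\lambda_1^{D-n_1}+\lambda_2^{D-n_2}\leq2(1-1/q)^{q^2(2L+3)}
<2q^{-2L-3}\leq q^{-2L-2},
\]
so the remaining weight still exceeds $1$.
\qed
\end{proof}

\begin{theorem}\label{th:upper}
Satisfiability of \ptdl KBs with at most two geometric eventualities is in
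\ExpSpace. The parameters may be any rationals $p_1,p_2\in(0,1)$, given in
binary in the input.
\end{theorem}
\begin{proof}
For $t<D$, let $B_t$ be the $V\times V$ matrix whose entry $(v,v')$ is the
maximum of $q^D\sum_{r\in Y}\delta_r(t)$ over the labels $Y$ of edges from $v$
to $v'$, or $-\infty$ if there is no such edge. The finite entries are
integers. By Lemma~\ref{lem:finite}, $\K$ is unsatisfiable iff the row of the
root in the $(\max,+)$-product $B_0\cdots B_{D-1}$ has an entry greater than
$q^D$.

This product can be computed in $\lceil\log_2D\rceil$ rounds of pairwise
products, on numbers of $O(D\log q)$ bits. Sums, maxima, products and powers
with unary exponents have logspace-uniform circuits of polynomial size and
polylogarithmic depth. So the whole test is in uniform \textsc{NC} when its
input is $G_\K$ together with $D$, $q$, $qp_r$ and $n_r$ in unary. Uniform
\textsc{NC} is contained in polylogarithmic space~\cite{Bor77}.

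This input has doubly exponential length in $|\K|$. Each of its symbols can be
recomputed from the NFA in exponential space whenever it is needed. The test
therefore runs in exponential space.
\qed
\end{proof}

\section{Lower Bounds}

From now on we fix a rational $p\in(0,1)$ and write $\lambda=1-p$ and
$\delta=\Geom(p)$. A KB is \emph{simple} if it has no roles and one individual
$a$, its ontology uses no temporal operator except $\nxt$, and its
eventualities are $\dd_pH_1(a),\dots,\dd_pH_d(a)$. All our reductions produce
simple KBs.

\subsection{Generating a Support}

A \emph{device} consists of finitely many Boolean variables, among them
$H_1,\dots,H_d$, and two Boolean circuits. The first recognises the initial
valuations, and the second recognises the permitted pairs of consecutive
valuations. A \emph{run} is an infinite sequence of valuations that obeys both
circuits. The device \emph{generates} the set of all $\kk\in\nats^d$ such that,
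in some run, each $H_r$ is true for the first time at $k_r$. We then say that
$H_r$ is \emph{raised} at $k_r$. A finite union of generated sets is generated
by choosing one of the devices at time $0$.

\begin{lemma}\label{lem:device}
From a device one can construct in polynomial time a simple KB whose support
is the set generated by the device.
\end{lemma}
\begin{proof}
Take a concept name for each variable and each gate. Define each gate from its
inputs by two Boolean inclusions, using $X$ for the present value of a
variable and $\nxt X$ for its next value. Let $\mathit{Init}$ and
$\mathit{Step}$ be the output gates. Add the inclusion
$\neg\bot\sqsubseteq\mathit{Step}$, the assertion $\mathit{Init}(a)$, and the
eventualities. In every interpretation satisfying $\K_0$, the individual $a$
follows a run. Conversely, every run gives such an interpretation with one
element.
\qed
\end{proof}

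Let $\pi_i$ denote the $i$th prime. The case $d=1$ is an exponentially scaled
version of the \textsc{coNP}-completeness of universality for unary
NFAs~\cite{SM73}; compare the propositional upper bound in~\cite{KP-KR}.

\begin{theorem}\label{th:one}
For every rational $p\in(0,1)$, satisfiability of \ptdl KBs with one
eventuality, of distribution $\Geom(p)$, is \coNExpTime-complete. Hardness
holds for simple KBs.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:matrix}, $\K$ is satisfiable iff
$\Sup_\K\cup[0,n_1)=\nats$. By Lemma~\ref{lem:nfa}, this is the universality
problem for a unary NFA of exponential size, which gives the upper bound.

Let $\Lang$ be in \NExpTime. Padding and the logspace Cook--Levin reduction
associate with each word $w$ a 3-CNF $\varphi_w$ of exponential length that is
satisfiable iff $w\in\Lang$. Each of its symbols is computable in polynomial
space. Let the time point $t$ encode the assignment in which the $i$th
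variable is true iff $\pi_i$ divides $t$. Every assignment has such a code.

Our device guesses three moduli and three signs at time $0$. It counts time
modulo the three numbers, and may raise $H_1$ only at a time at which the three
literals so described are false. In parallel, it checks in polynomial space
that the guess consists of the primes and signs of a clause of $\varphi_w$. If
the check fails, there is no next valuation, so wrong guesses give no runs.
The device has polynomial size, and it generates $\nats$ iff every assignment
falsifies a clause, that is, iff $w\notin\Lang$.
\qed
\end{proof}

\subsection{Walking along the Time Line}

With two eventualities, the support is a directed graph on $\nats$. We let
probability flow along a computation in this graph.

A \emph{walker} is a deterministic machine with a \emph{position} $x\in\nats$
and a \emph{configuration} $c$, which is a number of $\ell$ bits. Both are
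initially $0$. Each configuration contains a modulus $m(c)\geq1$ in binary.
Some configurations are accepting, some are rejecting, and the walker halts in
both. Otherwise it computes, from $c$ and $x\bmod m(c)$ alone, its next
configuration and whether to stay at $x$ or move to $x+1$. A walker is given
by Boolean circuits for these operations. Like a bottleneck
machine~\cite{CF91}, it has a small memory and read-only access to a large
counter.

\begin{lemma}\label{lem:walker}
Let $\Lang$ be in \ExpSpace. From a word $w$ one can construct in polynomial
time a walker that halts, and accepts iff $w\in\Lang$. It only visits
positions below $2^N$, for some $N$ with $1\leq N\leq2^{\poly(|w|)}$.
\end{lemma}
\begin{proof}
Truth of prenex quantified Boolean formulas with a CNF matrix is
\PSpace-complete under logspace reductions~\cite{SM73}. By padding, there is a
formula $Q_{N-1}y_{N-1}\cdots Q_0y_0\,\varphi$ of exponential length that is
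true iff $w\in\Lang$, and each of whose symbols is computable in space
$\poly(|w|)$. We describe a polynomial-space program that evaluates this
formula using queries $x\bmod m$ and moves to the right. Its configurations
are those of the walker.

A number $x<\pi_1\cdots\pi_N$ can be converted to binary from the list of
pairs $(\pi_i,x\bmod\pi_i)$, $i\leq N$, in space logarithmic in the length of
the list~\cite{CDL01,HAB02}. The program can produce any symbol of this list
on demand. At a position $x<2^N$, it can therefore compute any bit $x_i$ of $x$
in polynomial space. It can also compute the truth value $\varphi(x)$ of the
matrix under $y_i=x_i$.

For $j\leq N$, let $\mathrm{val}_j(x)$ be the truth value of
$Q_{j-1}y_{j-1}\cdots Q_0y_0\,\varphi$ under $y_i=x_i$ for $i\geq j$. Call
`true' \emph{decisive} for $\exists$, and `false' decisive for $\forall$. The
program stores a level $j$ in binary and a truth value $\beta$. It starts with
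$j=0$ and $\beta=\varphi(0)$, and repeats the following while $j<N$.
\begin{itemize}
\item If $x_j=1$ or $\beta$ is decisive for $Q_j$, it increases $j$ by one.
\item Otherwise, it moves right until $x_j=1$, and then sets $j=0$ and
$\beta=\varphi(x)$.
\end{itemize}
The invariant is that $\beta=\mathrm{val}_j(x)$ and that, for every $i\geq j$
with $x_i=1$, the value $\mathrm{val}_i(x-2^i)$ is not decisive for $Q_i$. In
the first case the invariant gives $\mathrm{val}_{j+1}(x)=\beta$. In the
second case the bits above the old level $j$ are unchanged and the bits below
it become $0$; the condition for bit $j$ holds because the old $\beta$ was not
decisive. So the invariant is preserved and $x$ stays below $2^N$. The pair
$(x,j)$ increases lexicographically. Hence the program reaches $j=N$, where
$\beta$ is the value of the formula.
\qed
\end{proof}

\begin{theorem}\label{th:two}
For every rational $p\in(0,1)$, satisfiability of \ptdl KBs with two
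eventualities, both of distribution $\Geom(p)$, is \ExpSpace-complete.
Hardness holds for simple KBs.
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, take the
walker of Lemma~\ref{lem:walker}. By adding polynomially many leading zeros to
its configurations, we ensure that $2^\ell\geq\pi_{N+1}$, that
$\lambda^{2^\ell}\leq p$, and that $2^\ell-1$ is not a configuration. The time
point $2^\ell x+c$ \emph{encodes} position $x$ and configuration $c$. The
computation is then a sequence of distinct time points $0=t_0,t_1,\dots,t_s$,
all below $2^{N+\ell}$.

Call $t$ \emph{exposed} if $t+1$ is divisible by each of $1,\dots,2^\ell$.
Exposed points exist, and they encode no configuration. If $t$ is exposed,
then
\[
t+1\geq2^\ell\pi_2\cdots\pi_{N+1}\geq2^\ell3^N\geq2^{N+\ell}+2^\ell,
\]
so $t\geq t_i+2^\ell$ for all $i$. The total probability $\gamma$ of the
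exposed points thus satisfies
\begin{equation}\label{eq:capacity}
\gamma\leq\lambda^{t_i+2^\ell}\leq\delta(t_i)\qquad\text{for }0\leq i\leq s.
\end{equation}
Let $\Sup$ consist of the following pairs:
\begin{enumerate}
\item $(t,0)$, for every $t$;
\item $(t,t)$, for every $t$ that is not exposed;
\item $(t,t')$, whenever $t$ encodes a position and a non-halting
configuration, and $t'$ encodes the result of one step from there;
\item $(t,t')$, for every $t'$, whenever the configuration in $t$ is
accepting.
\end{enumerate}
Each group is generated by a device of polynomial size. For the first and the
last, a counter for $t\bmod2^\ell$ suffices. For the second, the device guesses
$m\leq2^\ell$, counts modulo $m$, and raises both signals at some $t$ with
$m\nmid t+1$. For the third, it guesses $c$ and a residue $\rho<m(c)$, and
computes the next configuration $c'$ and the move. It divides time into blocks
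of length $2^\ell$ and counts the blocks modulo $m(c)$. It selects one block
whose number has residue $\rho$, and raises $H_1$ at offset $c$ in that block.
It raises $H_2$ at offset $c'$ in the same or the next block, according to the
move. Lemma~\ref{lem:device} now gives a simple KB $\K$ with $\Sup_\K=\Sup$.

Suppose that the walker accepts. Define $M$ by
\begin{align*}
M(e,0)=M(t_s,e)&=\delta(e) &&\text{for exposed }e,\\
M(t_i,t_{i+1})&=\gamma &&\text{for }i<s,\\
M(t_i,t_i)&=\delta(t_i)-\gamma &&\text{for }i\leq s,\\
M(t,t)&=\delta(t) &&\text{for all other }t\text{ that are not exposed},
\end{align*}
and by $0$ elsewhere. The entries are non-negative by~\eqref{eq:capacity}, and
they vanish outside $\Sup$. Row $t$ and column $t$ both sum to $\delta(t)$. So
$\K$ is satisfiable by Lemma~\ref{lem:matrix}.

Suppose that the walker rejects. Let $P=\{t_0,\dots,t_s\}$, and let $e$ be
exposed. Every pair in $\Sup$ with first entry in $P\cup\{e\}$ has its second
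entry in $P$. Hence $(P\cup\{e\},\nats\setminus P)$ is a free rectangle of
weight $1+\delta(e)$, and $\K$ is unsatisfiable by Lemma~\ref{lem:rect}.
\qed
\end{proof}

\section{Undecidability}

For $d=2$, Lemma~\ref{lem:rect} replaced a potential by its level sets. For
$d=3$ this is no longer possible, because conditions
$f_1(k_1)+f_2(k_2)+f_3(k_3)\geq0$ can express addition. We use this to run a
counter machine inside the potentials. We first describe its computation by
recurrences, then relax them to linear inequalities, and finally turn the
inequalities into a support.

\subsection{Counter Machines}

A \emph{two-counter machine} $\Mach$ has finitely many instructions. An
\emph{update} $i$ adds $\Delta_i\in\{1,-1\}$ to counter $j(i)\in\{1,2\}$ and
continues with $\mathit{next}(i)$. A \emph{test} $i$ continues with
$\mathit{zero}(i)$ if counter $j(i)$ is zero, and with $\mathit{pos}(i)$
otherwise. There is one further instruction, $\mathit{halt}$. The machine
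starts at $i_0$ with both counters zero. Decrements are guarded by tests, so
the counters are never negative. The set of machines that do not halt is
$\Pi^0_1$-complete~\cite{Min67}.

Let $b\geq2$ be an integer, to be chosen later, and put $\eps=\lambda^b$. For a
sequence $x(0),x(1),\dots$ of at most linear growth, we write
\[
\widehat{x}=\sum_{t\geq0}\eps^tx(t).
\]
We call the index $t$ a \emph{round}. All sequences are $0$ in negative rounds.

As is usual in simulations by piecewise linear recurrences (see,
e.g.,~\cite{SS95}), unbounded data are stored in reals from $[0,1]$. A value
$n$ of counter $j$ is stored twice, as $a_j=\lambda^n$ and as $w_j=\eps^n$. The
bit $s_i$ marks the round in which instruction $i$ starts, and the bit $u_i$
marks the rounds in which it is running. A test uses a timer $c$, which ends
with a signal $z$. Let $h(t)=1$ for $t\geq0$, and abbreviate $h(t)-h(t-1)$ by
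$\iota(t)$. For $t\geq0$, define
\begin{align}
s_i(t)={}&[i=i_0]\,\iota(t)+\sum_{\mathit{next}(k)=i}s_k(t-b)
  +\sum_{\mathit{zero}(k)=i}z(t-1)s_k(t-1)\notag\\
 &+\sum_{\mathit{pos}(k)=i}\bigl(z(t-1)u_k(t-1)-z(t-1)s_k(t-1)\bigr),
  \label{eq:s}\\
u_i(t)={}&u_i(t-1)+s_i(t)-
 \begin{cases}
 s_i(t-b)&\text{if $i$ is an update},\\
 z(t-1)u_i(t-1)&\text{if $i$ is a test},
 \end{cases}\label{eq:u}\\
a_j(t)={}&a_j(t-1)+\iota(t)
 +\sum_{i\text{ updates }j}(\lambda^{\Delta_i}-1)\,s_i(t-1)a_j(t-1),
 \label{eq:a}\\
w_j(t)={}&w_j(t-1)+\iota(t)
 +\sum_{i\text{ updates }j}(\lambda^{\Delta_i}-1)\,u_i(t-1)w_j(t-1),
 \label{eq:w}\\
c(t)={}&\frac{c(t-1)-z(t-1)}{\lambda}
 +\sum_{i\text{ a test}}s_i(t)a_{j(i)}(t),\label{eq:c}\\
z(t)={}&\max\Bigl(0,\frac{c(t)-\lambda h(t)}{1-\lambda}\Bigr),\label{eq:z}\\
o(t)={}&z(t)-\sum_{i\text{ a test}}s_i(t)w_{j(i)}(t)-s_{\mathit{halt}}(t).
 \label{eq:o}
\end{align}
Here $[i=i_0]$ is $1$ if $i=i_0$, and $0$ otherwise. We call the resulting
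sequences the \emph{intended solution} and mark them with a star. The sequence
$o$ charges $1$ for each signal and refunds this charge in advance.

\begin{lemma}\label{lem:intended}
The values of $s_i^*,u_i^*,z^*$ lie in $\{0,1\}$, and those of
$a_j^*,w_j^*,c^*$ lie in $[0,1]$. If $\Mach$ halts, then $\widehat{o^*}<0$.
Otherwise, $\widehat{o^*}=0$.
\end{lemma}
\begin{proof}
We omit the stars. We show by induction that the instructions executed by
$\Mach$ occupy consecutive intervals of rounds, with the following properties.
On the interval of instruction $i$, the bit $u_i$ is $1$ throughout, the bit
$s_i$ is $1$ exactly in the first round $t$, and all other bits $s_k,u_k$ are
$0$. Moreover, $c(t-1)=z(t-1)$, and if counter $j$ has value $n$ before the
instruction, then $a_j(t)=\lambda^n$ and $w_j(t)=\eps^n$. The conditions on the
first round hold for $t=0$.

An update occupies the rounds $t,\dots,t+b-1$, during which $c=z=0$. Let
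$j=j(i)$. By round $t+b$, equation~\eqref{eq:a} has multiplied $a_j$ by
$\lambda^{\Delta_i}$ once, and equation~\eqref{eq:w} has multiplied $w_j$ by
$\lambda^{\Delta_i}$ exactly $b$ times. The intermediate values lie between the
old and the new ones. In round $t+b$, the terms $s_i(t-b)$ in~\eqref{eq:s}
and~\eqref{eq:u} end the instruction and start $\mathit{next}(i)$.

A test of a counter with value $n$ occupies the rounds $t,\dots,t+n$. Indeed,
$c(t+k)=\lambda^{n-k}$ for $0\leq k\leq n$. So $z(t+k)=0$ for $k<n$, and
$z(t+n)=c(t+n)=1$. Since $s_i(t+n)=1$ iff $n=0$, equation~\eqref{eq:s} starts
the correct successor in round $t+n+1$. The values $a_j$ and $w_j$ do not
change.

An update contributes nothing to $\widehat{o}$, and a test contributes
$\eps^{t+n}-\eps^t\eps^n=0$. If $\mathit{halt}$ starts in round $t$, it
contributes $-\eps^t$. Afterwards, all bits, $c$ and $o$ are $0$, and $a_j$ and
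$w_j$ are constant.
\qed
\end{proof}

\subsection{Linear Inequalities}

A \emph{periodic system} has finitely many real variables $x(t)$ in each round
$t\geq0$, with the same names $x$ in all rounds. It consists of finitely many
schemata
\[
\xi_1+\xi_2+\xi_3\geq0,
\]
where each \emph{literal} $\xi_r$ is $0$, $\pm x(t)$, $\pm x(t-1)$ or
$\pm x(t-b)$ for some name $x$. Each schema is imposed for all $t\geq0$ or for
all $t\geq1$. Literals of negative rounds are replaced by $0$.

Let $\eta$ be a non-negative, non-decreasing sequence of at most linear
growth. An \emph{$\eta$-solution} is a bounded assignment of reals to the
variables that violates each inequality of round $t$ by at most $\eta(t)$.

The next lemma rests on an exact penalty argument (cf.~\cite{HM79}): a false
signal costs more at once than it can save in all later rounds.

\begin{lemma}\label{lem:system}
From $\Mach$ and $p$ one can compute positive integers $v$ and $\Lambda$ with
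the following property. For every $b\geq2$ with $\eps=\lambda^b\leq1/\Lambda$,
one can compute a periodic system with $v$ variables per round, among them
$o$, such that:
\begin{enumerate}
\item if $\Mach$ halts, there is a bounded solution with $\widehat{o}<0$;
\item if $\Mach$ does not halt, then for every $\eta$, every $\eta$-solution
satisfies $\widehat{o}\geq-\Lambda\widehat{\eta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first allow arbitrary homogeneous linear inequalities with rational
coefficients, and count an equation as two inequalities. We change
\eqref{eq:s}--\eqref{eq:o} in three ways.
\begin{itemize}
\item The constant $h$ becomes a variable. We require $h(t)-h(t-1)\geq0$ for
$t\geq0$, and $h(t-1)-h(t)\geq0$ for $t\geq1$.
\item Each product $\beta x$ of two variables that occurs in round $t$ is
replaced by a new variable $y$ of round $t$, subject to the McCormick
inequalities~\cite{McC76}
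\begin{equation}\label{eq:product}
0\leq y\leq\beta,\qquad x+\beta-h(t)\leq y\leq x .
\end{equation}
By Lemma~\ref{lem:intended}, the first factor always satisfies
$\beta^*\in\{0,1\}$, and the second satisfies $x^*\in[0,1]$. We put
$y^*=\beta^*x^*$.
\item Equation~\eqref{eq:z} is replaced by $z(t)\geq0$ and
$z(t)\geq(c(t)-\lambda h(t))/(1-\lambda)$.
\end{itemize}
The intended solution is bounded and satisfies the new system. With
Lemma~\ref{lem:intended}, this proves the first claim. Note that $b$ occurs in
the system only as a delay. Neither the coefficients nor the number of
variables depend on it.

Now suppose that $\Mach$ does not halt, and take an $\eta$-solution. Put
$\kappa=\max(h(0),0)$. The \emph{error} of a variable $x(t)$ is
$|x(t)-\kappa x^*(t)|$. Let $E(t)$ be the largest error in the rounds up to
$t$, with $E(-1)=0$. Fix a round $t$. We call a quantity \emph{small} if it is
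at most $C(E(t-1)+\eta(t))$ for a constant $C$ that can be computed from
$\Mach$ and $p$ alone.

The errors of all earlier rounds are small. So is the error of $h(t)$; for
$t=0$, this follows from $h(0)\geq-\eta(0)$. If a variable is defined by a
linear equation whose arguments have small errors, then its error is small,
since $\kappa$ times the intended solution satisfies the same equation.

The same holds for a variable $y$ subject to~\eqref{eq:product}. If
$\beta^*=0$, then $y^*=0$ and $|y|\leq|\beta|+\eta(t)$, which is small. If
$\beta^*=1$, then $y^*=x^*$ and $|y-x|\leq|\beta-h(t)|+\eta(t)$. This is small,
because $\beta$ and $h(t)$ both have a small distance from $\kappa$.

We apply these observations, in this order, to the products with delayed
factors, the $s_i(t)$, the $u_i(t)$, the $a_j(t)$ and $w_j(t)$, the remaining
products, and $c(t)$. None of these depends on $z(t)$ or $o(t)$. Thus all
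variables of round $t$ other than $z(t)$ and $o(t)$ have small errors.

The right-hand side of~\eqref{eq:z} is Lipschitz and positively homogeneous in
$(c(t),h(t))$, and $z(t)$ falls short of it by at most $\eta(t)$. Hence
$\kappa z^*(t)-z(t)$ is small. Define the \emph{excess}
\[
\sigma(t)=\max(0,z(t)-\kappa z^*(t)).
\]
Then $|z(t)-\kappa z^*(t)-\sigma(t)|$ is small, and by~\eqref{eq:o} so is
$|o(t)-\kappa o^*(t)-\sigma(t)|$. We obtain a constant $C\geq1$, computable
from $\Mach$ and $p$, such that for all $t$,
\begin{align*}
E(t)&\leq C\bigl(E(t-1)+\eta(t)+\sigma(t)\bigr),\\
o(t)-\kappa o^*(t)&\geq\sigma(t)-C\bigl(E(t-1)+\eta(t)\bigr).
\end{align*}
Multiply both lines by $\eps^t$ and sum over $t$. The sums converge, since $E$,
$\sigma$ and $o$ are bounded. Assume $2C^2\eps\leq1$. The first line gives
$\widehat{E}\leq C(\eps\widehat{E}+\widehat{\eta}+\widehat{\sigma})$, and
hence $\widehat{E}\leq2C(\widehat{\eta}+\widehat{\sigma})$. As
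$\widehat{o^*}=0$, the second line gives
\[
\widehat{o}\geq\widehat{\sigma}-C\eps\widehat{E}-C\widehat{\eta}
\geq\widehat{\sigma}-(\widehat{\eta}+\widehat{\sigma})-C\widehat{\eta}
=-(C+1)\widehat{\eta}.
\]

It remains to reduce the number of literals to three. The inequalities for $h$
already have this form. After clearing denominators and repeating literals,
each other inequality reads $\xi_1+\dots+\xi_m\geq0$. Replace it by
\[
y_{k-1}+\xi_k-y_k\geq0\quad(1\leq k\leq m),\qquad y_m\geq0,
\]
where $y_0=0$ and $y_1,\dots,y_m$ are new variables of the same round. A
bounded solution extends to them by taking partial sums. Conversely, the old
inequality is the sum of the new ones. So an $\eta$-solution of the new system
restricts to an $(m'+1)\eta$-solution of the old one, where $m'$ is the largest
$m$ that occurs. Thus $\Lambda=\lceil\max(2C^2,(m'+1)(C+1))\rceil$ is as
required.
\qed
\end{proof}

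\subsection{Three Bernoulli Processes}

Take $v$ and $\Lambda$ from Lemma~\ref{lem:system}. They do not depend on $b$,
so we can compute a $b>3v$ for which $\eps=\lambda^b$ satisfies
\begin{equation}\label{eq:choice}
(9\Lambda+5)\,\eps\leq\lambda^{3v}(1-\eps).
\end{equation}
In particular, $\eps\leq1/\Lambda$. Fix the periodic system for this $b$.

We give each time point a \emph{label}, which is a triple of literals. The
$i$th variable $x=x(t)$ of round $t$, for $1\leq i\leq v$, \emph{owns} the
points $bt+3i-2$, $bt+3i-1$ and $bt+3i$. Their labels are
\[
(x,-x,0),\qquad(0,x,-x),\qquad(-x,0,x).
\]
The \emph{cost point} $e_t=b(t+1)$ has the label $(o(t),0,0)$. All other
points, including $0$, have the label $(0,0,0)$. For $\xi=\pm x(t)$, let
$\pt_r(\xi)$ be the unique point owned by $x(t)$ whose label has $\xi$ in place
$r$. Put $\pt_r(0)=0$. The set $\Sup\subseteq\nats^3$ consists of the following
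triples:
\begin{description}
\item[(S1)] $(k,k,k)$, for every $k$ that is not a cost point;
\item[(S2)] the triple with $k$ in place $r$ and $0$ in the other two places,
whenever the label of $k$ has $0$ in place $r$;
\item[(S3)] $(\pt_1(\xi_1),\pt_2(\xi_2),\pt_3(\xi_3))$, for every variable
$x(t)$ and every permutation $(\xi_1,\xi_2,\xi_3)$ of $(x(t),-x(t),0)$;
\item[(S4)] $(\pt_1(\xi_1),\pt_2(\xi_2),\pt_3(\xi_3))$, for every inequality
$\xi_1+\xi_2+\xi_3\geq0$ of the system;
\item[(S5)] $(e_t,\pt_2(-o(t)),0)$, for every $t$.
\end{description}
The owned points of a round come long before its cost point. They are thus
much more probable, which makes it expensive for a potential to deviate from
their labels.

\begin{lemma}\label{lem:embed}
With $\delta_1=\delta_2=\delta_3=\Geom(p)$, there is a potential of negative
cost that is admissible for $\Sup$ iff $\Mach$ halts.
\end{lemma}
\begin{proof}
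For a potential $f$, write $F(k)=f_1(k)+f_2(k)+f_3(k)$. Then
$\cost(f)=\sum_k\delta(k)F(k)$. Note that $\delta(e_t)=p\eps^{t+1}$.

Suppose that $\Mach$ halts, and take a bounded solution with $\widehat{o}<0$.
Let $f_r(k)$ be the value of the $r$th literal in the label of $k$. The
admissibility sum is non-negative for the triples of~(S4), and it is zero for
all others. Moreover, $F(e_t)=o(t)$, and $F$ vanishes elsewhere. So $f$ is
admissible, and $\cost(f)=p\eps\,\widehat{o}<0$.

Suppose that $\Mach$ does not halt, and let $f$ be admissible. Adding three
constants with sum zero to $f_1,f_2,f_3$ changes neither the cost nor
admissibility. So we may assume that $f_1(0)=f_2(0)=f_3(0)=\zeta$. By~(S1),
$F(k)\geq0$ unless $k$ is a cost point. In particular, $\zeta\geq0$. Define
\[
\eta(t)=F(0)+\sum\{F(k)\mid k\text{ is owned by a variable of a round }\leq t\}.
\]
This sequence is non-negative, non-decreasing and of at most linear growth. We
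assign to the variables the bounded values
\[
x(t):=\max_r f_r\bigl(\pt_r(x(t))\bigr).
\]
We claim that, whenever $\xi$ is $0$ or a literal of a round $\leq t$,
\begin{equation}\label{eq:literal}
f_r(\pt_r(\xi))\leq\xi+3\eta(t)\qquad\text{for }r=1,2,3,
\end{equation}
where $\xi$ on the right stands for its value.

For $\xi=0$ this holds because $3\zeta\leq\eta(t)$. For a positive literal it
holds by definition. Let $\xi=-x$ for a variable $x$. Write $f_r^+$, $f_r^-$
and $f_r^0$ for the values of $f_r$ at the points owned by $x$ that have $x$,
$-x$ and $0$ in place $r$. The sum $\Phi$ of these nine numbers is the sum of
$F$ over the three points. So $0\leq\Phi\leq\eta(t)-3\zeta$. By~(S2) and~(S3),
\[
f_r^0\geq-2\zeta\quad\text{for all }r,\qquad
f_r^++f_{r'}^-\geq-\zeta\quad\text{for }r\neq r'.
\]
Now take any $r$ and $r'$, equal or not. Some permutation of $\{1,2,3\}$ maps
$r$ to $r'$ and fixes neither of the two indices other than $r$: a
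transposition if $r=r'$, and a cycle of length three otherwise. It groups the
two remaining numbers $f^+$ with the two remaining numbers $f^-$ into two
pairs, each of sum at least $-\zeta$. Hence
\[
f_r^++f_{r'}^-\leq\Phi+2\zeta+6\zeta\leq3\eta(t).
\]
Taking the maximum over $r$ gives $f_{r'}^-\leq-x+3\eta(t)$, which
proves~\eqref{eq:literal}.

By~(S4) and~\eqref{eq:literal}, our assignment is a $9\eta$-solution. So
$\widehat{o}\geq-9\Lambda\widehat{\eta}$ by Lemma~\ref{lem:system}. By~(S5)
and~\eqref{eq:literal}, $f_1(e_t)\geq o(t)-3\eta(t)-\zeta$. By~(S2), both
$f_2(e_t)$ and $f_3(e_t)$ are at least $-2\zeta$. Therefore
$F(e_t)\geq o(t)-5\eta(t)$, and the cost points contribute at least
\[
p\eps(\widehat{o}-5\widehat{\eta})\geq-p\eps(9\Lambda+5)\widehat{\eta}
\]
to the cost. A point owned in round $t$ has probability at least
$p\lambda^{3v}\eps^t$, and the point $0$ has probability
$p\geq p\lambda^{3v}$. Since $F$ is non-negative away from the cost points, all
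other points together contribute at least
\[
p\lambda^{3v}\sum_{t\geq0}\eps^t\bigl(\eta(t)-\eta(t-1)\bigr)
=p\lambda^{3v}(1-\eps)\widehat{\eta}.
\]
By~\eqref{eq:choice}, $\cost(f)\geq0$.
\qed
\end{proof}

\begin{theorem}\label{th:three}
For every rational $p\in(0,1)$ and every $d\geq3$, satisfiability of \ptdl KBs
with $d$ eventualities, all of distribution $\Geom(p)$, is
$\Pi^0_1$-complete, and hence undecidable. Hardness holds for simple KBs.
Membership holds for any number of geometric eventualities with rational
parameters.
\end{theorem}
\begin{proof}
For hardness it suffices to take $d=3$. Apart from finitely many triples, the
rules (S1)--(S5) are invariant under adding $b$ to all non-zero entries. More
precisely, $\Sup$ is a computable finite union of sets
\[
\{\kk+bt\boldsymbol{\chi}\mid t\in\nats\},\qquad
\kk\in\nats^3,\quad\boldsymbol{\chi}\in\{0,1\}^3 .
\]
Each of these sets is generated by a device. It counts modulo $b$ and selects
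one multiple of $b$. If $\chi_r=1$, it raises $H_r$ exactly $k_r$ steps after
the selected time. If $\chi_r=0$, it raises $H_r$ at time $k_r$. By
Lemma~\ref{lem:device}, we can compute a simple KB with support $\Sup$. By
Lemmas~\ref{lem:dual} and~\ref{lem:embed}, it is satisfiable iff $\Mach$ does
not halt.

For membership, let $\K$ be unsatisfiable, and let $f$ be an admissible
potential of negative cost. Choose a large $m$. Round the values at times
below $m$ slightly upwards to rationals, and replace all later values by a
rational upper bound of $f$. The result is admissible, and its cost is still
negative if $m$ is large and the rounding is fine enough. Such potentials can
be enumerated, and their costs are computable rationals. Their admissibility
depends only on the finite set
$\{(\min(k_1,m),\dots,\min(k_d,m))\mid\kk\in\Sup_\K\}$, which can be computed
from the NFA of Lemma~\ref{lem:nfa}. So unsatisfiability is recursively
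enumerable.
\qed
\end{proof}

\section{Conclusions}

For geometric distributions with a common rational parameter, the complexity
of \ptdl satisfiability is determined by the number of distribution
eventualities, and the value $\frac12$ is not a threshold. Two eventualities
can be handled in exponential space, even with different parameters, and this
is optimal. Three eventualities make the problem undecidable for every
rational parameter, already without roles.

Our results concern combined complexity, and the reductions use Boolean
concept inclusions freely. We have not determined the complexity for a fixed
ontology or for Horn and core ontologies. It would also be useful to know for
which other families of distributions two eventualities remain decidable.
Lemma~\ref{lem:rect} does not depend on the distributions being geometric, but
Lemma~\ref{lem:lasso} does.

\begin{thebibliography}{99}

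\bibitem{AKRZ14}
Artale, A., Kontchakov, R., Ryzhikov, V., Zakharyaschev, M.: A cookbook for
temporal conceptual data modelling with description logics. ACM Trans. Comput.
Log. 15(3) (2014)

\bibitem{Bor77}
Borodin, A.: On relating time and space to size and depth. SIAM J. Comput.
6(4), 733--744 (1977)

\bibitem{CF91}
Cai, J.-Y., Furst, M.: PSPACE survives constant-width bottlenecks. Int. J.
Found. Comput. Sci. 2(1), 67--76 (1991)

\bibitem{CFW13}
Chatterjee, K., Forejt, V., Wojtczak, D.: Multi-objective discounted reward
verification in graphs and MDPs. In: Proc. LPAR-19 (2013)

\bibitem{CDL01}
Chiu, A., Davida, G., Litow, B.: Division in logspace-uniform NC$^1$. RAIRO
Theor. Inform. Appl. 35, 259--275 (2001)

\bibitem{DO06}
De Loera, J.A., Onn, S.: All linear and integer programs are slim 3-way
transportation programs. SIAM J. Optim. 17(3), 806--821 (2006)

\bibitem{FS94}
Feinberg, E.A., Shwartz, A.: Markov decision models with weighted discounted
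criteria. Math. Oper. Res. 19(1), 152--168 (1994)

\bibitem{GJLS17}
Guti\'errez-Basulto, V., Jung, J.C., Lutz, C., Schr\"oder, L.: Probabilistic
description logics for subjective uncertainty. J. Artif. Intell. Res. 58,
1--66 (2017)

\bibitem{HM79}
Han, S.-P., Mangasarian, O.L.: Exact penalty functions in nonlinear
programming. Math. Program. 17, 251--269 (1979)

\bibitem{HAB02}
Hesse, W., Allender, E., Barrington, D.A.M.: Uniform constant-depth threshold
circuits for division and iterated multiplication. J. Comput. Syst. Sci.
65(4), 695--716 (2002)

\bibitem{KOW26}
Karimov, T., Ouaknine, J., Worrell, J.: Termination is decidable for linear
constraint loops over the reals. arXiv:2612.11770 (2026)

\bibitem{Kel84}
Kellerer, H.G.: Duality theorems for marginal problems. Z. Wahrsch. Verw.
Gebiete 67, 399--432 (1984)

\bibitem{Koop19}
Koopmann, P.: Maybe eventually? Towards combining temporal and probabilistic
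description logics and queries. In: Proc. DL 2019 (2019)

\bibitem{KP-KR}
Kovtunova, A., Pe\~naloza, R.: Cutting diamonds: A temporal logic with
probabilistic distributions. In: Proc. KR 2018, pp. 561--570 (2018)

\bibitem{KP-DL}
Kovtunova, A., Pe\~naloza, R.: Cutting diamonds: Temporal DLs with
probabilistic distributions over data. arXiv:1810.01516 (2018)

\bibitem{LWZ08}
Lutz, C., Wolter, F., Zakharyaschev, M.: Temporal description logics: A
survey. In: Proc. TIME 2008, pp. 3--14 (2008)

\bibitem{McC76}
McCormick, G.P.: Computability of global solutions to factorable nonconvex
programs: Part I. Math. Program. 10, 147--175 (1976)

\bibitem{Min67}
Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{Put94}
Puterman, M.L.: Markov Decision Processes. Wiley (1994)

\bibitem{SS95}
Siegelmann, H.T., Sontag, E.D.: On the computational power of neural nets.
J. Comput. Syst. Sci. 50(1), 132--150 (1995)

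\bibitem{SM73}
Stockmeyer, L.J., Meyer, A.R.: Word problems requiring exponential time. In:
Proc. STOC 1973, pp. 1--9 (1973)

\bibitem{Str65}
Strassen, V.: The existence of probability measures with given marginals.
Ann. Math. Statist. 36(2), 423--439 (1965)

\bibitem{VW94}
Vardi, M.Y., Wolper, P.: Reasoning about infinite computations. Inf. Comput.
115(1), 1--37 (1994)

\bibitem{ZZG26}
Zhao, Y., Zhao, T., Gan, T.: On the termination of linear constraint loops.
arXiv:2612.20477 (2026)

\end{thebibliography}

\appendix

\section{Reduction to Finite Automata}\label{app:automaton}

We prove Lemma~\ref{lem:nfa}. As in~\cite{AKRZ14,KP-DL}, we treat each concept
$\exists R$ as a propositional variable. The translation recalled
in~\cite{KP-DL} supplies witnesses for roles at time $0$. Over $\nats$, such a
witness cannot always be shifted to a later time. For instance,
$\nxt\exists R^-\sqsubseteq\bot$ allows $R$-edges at time $0$ only. We
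therefore give a direct argument that records how long each role can be used.

\paragraph{Traces.}
Let $\rho$ be the number of roles of $\K$, including inverses. Let
$\sqsubseteq^*$ be the reflexive and transitive closure of the role inclusions
and their inverses. A \emph{trace} is an infinite sequence of valuations of the
concept names of $\K$ and the concepts $\exists R$ that satisfies, at every
position,
\begin{itemize}
\item the concept inclusions of $\TO$, read as LTL implications;
\item $\exists R\rightarrow\exists R'$, whenever $R\sqsubseteq^*R'$;
\item $\exists G\leftrightarrow\nxt\exists G$, for every rigid role $G$.
\end{itemize}
Every suffix of a trace is a trace. The traces are recognised by a B\"uchi
automaton with $W\leq2^{\poly(|\K|)}$ states, which can be constructed in
exponential time~\cite{VW94}.

\paragraph{Horizons.}
A \emph{horizon} is a map $m$ from roles to $\nats\cup\{\infty\}$ with
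$m(R)=m(R^-)$. A trace \emph{respects} $m$ if each $\exists R$ is false at all
positions $\geq m(R)$. This property passes to suffixes and to larger horizons.
A horizon $m$ is \emph{supported} if, for all $R$ and $t<m(R)$, some trace that
respects $m$ has $\exists R$ at position $t$.

The zero horizon is supported, and so is any pointwise supremum of supported
horizons. Hence there is a largest supported horizon $m^*$. If
$\I\models\TO$, then $m(R)=\sup\{t+1\mid R^{\I(t)}\neq\emptyset\}$, with
$\sup\emptyset=0$, is supported, as the traces of the elements of $\I$ and their
suffixes show. So the trace of every element of $\I$ respects $m^*$.

We need the following pumping property.
\begin{description}
\item[(P)] Suppose that all finite values of $m$ are at most $u$, and that some
trace respecting $m$ has $\exists R$ at position $u+W$. Then, for every $t$,
some trace respecting $m$ has $\exists R$ at position $t$.
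\end{description}
Indeed, an accepting run is in the same state before two of the positions
$u,\dots,u+W$. Repeating the segment between them moves the occurrence of
$\exists R$ arbitrarily far to the right. The new traces respect $m$, because
only letters at positions $\geq u$ are copied or moved, and they stay at
positions $\geq u$. Taking suffixes gives every $t$.

Among the $\rho+1$ intervals $(u,u+W]$ with $u=0,W,\dots,\rho W$, one contains
no value of $m^*$. Fix such a $u$, and replace all values of $m^*$ above $u+W$
by $\infty$. The new horizon is supported by~(P), so it equals $m^*$. Thus all
finite values of $m^*$ are at most $\rho W$.

This leaves at most $(\rho W+2)^\rho$ candidates for $m^*$. To check that a
candidate $m$ is supported, it suffices to test position $m(R)-1$ for each role
with $0<m(R)<\infty$, and, by~(P), position $(\rho+1)W$ for each role with
$m(R)=\infty$. Each test is an emptiness test for a B\"uchi automaton of
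exponential size. So $m^*$ can be computed in exponential time.

\paragraph{Named individuals.}
A \emph{description} assigns to each individual name of $\K$ a trace that
respects $m^*$. It also assigns a truth value, at each time, to each atom
$R(a,a')$ over these names. It must satisfy the assertions of $\K_0$ and, at
all times,
\begin{gather*}
R(a,a')\leftrightarrow R^-(a',a),\qquad R(a,a')\rightarrow\exists R(a),\\
R(a,a')\rightarrow R'(a,a')\ \text{ for }R\sqsubseteq^*R',\qquad
G(a,a')\leftrightarrow\nxt G(a,a')\ \text{ for rigid }G.
\end{gather*}
Every interpretation satisfying $\K_0$ induces a description.

Conversely, every description is induced by such an interpretation. Start with
one element for each individual name, with the traces and edges given by the
description. Whenever the trace of an element $x$ has $\exists R$ at position
$t$, we have $t<m^*(R)=m^*(R^-)$. So we can add a new element $y$ whose trace
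respects $m^*$ and has $\exists R^-$ at position $t$. Put $(x,y)$ into $R'$ at
time $t$ whenever $R\sqsubseteq^*R'$. Put it into $R'$ at all times whenever
$R\sqsubseteq^*G\sqsubseteq^*R'$ for some rigid $G$. Add the inverse edges, and
treat the new elements in the same way. Concept names are interpreted
according to the traces.

In the limit, the role inclusions hold and rigid roles are constant. An element
has an $R$-successor at time $t$ iff its trace has $\exists R$ at position $t$.
Here `if' holds by construction, and `only if' follows from the conditions on
traces and descriptions. By induction on concepts, each element satisfies a
concept at time $t$ iff its trace does. So the interpretation satisfies $\K_0$.

\paragraph{The automaton.}
The descriptions are recognised by a B\"uchi automaton of exponential size. It
runs one copy of the trace automaton for each individual name, remembers the
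rigid atoms, and counts time up to the maximum of $\rho W$ and the exponents in
$\A$, plus one. Delete all states from which no accepting run starts. The
finite runs of the remaining automaton read exactly the prefixes of
descriptions.

The NFA simulates this automaton on guessed letters. It also stores the set $J$
of the indices that it has read so far. At time $t$, it requires its own input
letter to be
\[
\{r\notin J\mid t\geq n_r\text{ and }\theta_r(\av_r)
\text{ is true in the guessed letter}\}.
\]
In the step in which $J$ becomes $\{1,\dots,d\}$, it moves to a new final state
with no outgoing transitions. This NFA can be constructed in exponential time,
has the form required in Lemma~\ref{lem:nfa}, and accepts exactly the codes of
the tuples in $\Sup_\K$.
\qed

\end{document}
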